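# The Logarithmic-Quadratic Proximal Method with a Small Quadratic Weight Can Diverge on Strongly Monotone Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the logarithmic-quadratic proximal (LQP) method for monotone variational inequalities assumes that the quadratic weight $\nu$ is at least the logarithmic weight $\mu$. We show that some such restriction is necessary when the proximal parameters vary. Whenever $0\le 3\nu\le\mu$ and $\mu>0$, there is a strongly monotone linear complementarity problem on which the exact iterates, from a suitable starting point, tend to infinity geometrically. The parameters are periodic. They can take only two values, or have consecutive ratios arbitrarily close to one. On the same problem every constant parameter gives convergence. The dimension of the examples is an absolute constant, which we do not compute.

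**Key words:** Variational inequalities; interior proximal methods; second-order homogeneous kernels; divergence; positive trigonometric polynomials.

**AMS subject classifications:** 90C33, 49J40, 65K15

## 1 Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n$, and let $C=\{x:Ax\le b\}$ with $\operatorname{rank}A=n$ and $\operatorname{dom}T\cap\operatorname{int}C\ne\emptyset$. The variational inequality for $T$ and $C$ asks for $x^*\in C$ and $g^*\in T(x^*)$ with

$$(x-x^*)^Tg^*\ge0,\qquad\forall x\in C. \tag{1}$$

If (1) is solvable, the proximal point algorithm converges for every sequence of parameters bounded away from zero [13]. Its subproblems, however, still contain the constraints. Auslender, Teboulle and Ben-Tiba [2] removed them by using the function

$$d(u,v)=\sum_i v_i^2\varphi(u_i/v_i),\qquad \varphi(t)=\frac\nu2(t-1)^2+\mu(t-\log t-1). \tag{2}$$

With $D(x,y)=d(b-Ax,b-Ay)$, their LQP method is

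$$e^k\in T(x^k)+\lambda_k^{-1}\nabla_xD(x^k,x^{k-1}), \tag{3}$$

where $e^k$ is an error. They proved convergence for $\nu>\mu>0$ under summability conditions on the errors. Following Han and He [10], Bnouhachem [5] proved convergence under the criterion

$$\|e^k\|\le\eta_k\|A(x^k-x^{k-1})\|,\qquad\sum_k\eta_k^2<+\infty, \tag{4}$$

for arbitrary $\{\lambda_k\}\subset[\lambda_L,\lambda_U]\subset(0,\infty)$, again with $\nu>\mu$. Silva and Eckstein [15] extended the method to a class of double regularizations, under a hypothesis which here reads $\nu\ge\mu$. Burachik and Dutta [6] studied a relative error variant for such regularizations.

The hypothesis on the weights enters through the inequality

$$(t-u)\,s\,\varphi'(t/s)\ge\frac{\nu+\mu}2\big((t-u)^2-(s-u)^2\big)+\frac{\nu-\mu}2(t-s)^2,\qquad s,t>0,\ u\ge0. \tag{5}$$

For $\nu\ge\mu$ it shows that an exact step never increases $\|A(x-x^*)\|$.

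It is natural to suspect that only the proof needs this hypothesis. The method is fully implicit, and its subproblems are strongly monotone for every $\nu>0$. In convex minimization, kernels with no quadratic term underlie established multiplier methods [4, 17], and their subsequential convergence is known [16]. We know of no published example in which the exact LQP method fails on a solvable monotone problem, for any $\nu,\mu>0$, with $\{\lambda_k\}\subset[\lambda_L,\lambda_U]$.

In this paper we prove that it does fail. Let $0\le3\nu\le\mu$, $\mu>0$, $C=\mathbb R^n_+$ and $e^k=0$, where $n$ is a certain absolute constant. With suitable periodic parameters and a suitable starting point, each of the following occurs.

- For an operator $T(x)=Mx$ with $M$ positive definite and nonsymmetric, $\|x^k\|$ grows geometrically.
- For a strongly monotone affine operator whose solution is an interior point of $C$, the iterates form a nonconstant periodic sequence.

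Since the iterates are exact, no accuracy criterion can extend the convergence theorems of [2, 5] to these weights. The same conclusions hold for every smooth barrier kernel with $-\varphi'''(1)\ge\frac32\varphi''(1)$. We do not settle the range $\nu<\mu<3\nu$.

The mechanism is as follows. A short step of length $h$ follows the flow $x'=-T(x)$ up to the term $\frac{h^2}2\big(x''+\kappa\,x'^2/x\big)$, where $\kappa=2\mu/(\mu+\nu)$. The first summand is the usual damping of an implicit step, and the second comes from the barrier. We seek a periodic orbit of a skew-symmetric flow inside the orthant such that, at one instant, this term increases the amplitude of every Fourier mode. A longer step at that instant then amplifies the whole orbit.

The main work is to prove that such an orbit exists. If it did not, a separation argument would give a quadratic Lyapunov function. By scaling, this function could be taken to be a squared Sobolev seminorm of some order $H\in[0,1]$. We exclude every $H$ by an explicit calculation. Cycles have been used as obstructions to Lyapunov functions for explicit first-order methods in [8].

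## 2 Preliminaries

Products, quotients and scalar functions of vectors are taken componentwise. A matrix $M$ is called positive definite if $x^TMx>0$ for $x\neq0$; symmetry is not assumed. We use the Schauder–Tychonoff theorem, which contains Brouwer's theorem.

**Lemma 2.1.** *A continuous map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.*

**Proof.** See [9]. ■

The aim of this section is Lemma 2.5, which provides the orbit described above. For a positive differentiable function $\xi$ on $\mathbb R$, put

$$W(\xi)=\xi'(0)^2/\xi(0).$$

A *profile* is a function

$$\xi(t)=a_0+\int_0^\infty\big(a(\omega)\cos\omega t+b(\omega)\sin\omega t\big)\,d\omega$$

with real $a,b\in C_c^\infty(0,\infty)$ and $\inf\xi>0$. We write $\hat a(s)=\int_0^\infty a(\omega)\omega^s\,d\omega$ for complex $s$, and likewise $\hat b(s)$.

**Lemma 2.2.** *For each $H\in[0,1]$ there is a profile such that*

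$$B:=\sup_{\operatorname{Re}s=1+H}\max\{|\hat a(s)|,|\hat b(s)|\}<1\qquad\text{and}\qquad\tfrac32W(\xi)\,\hat a(2H)>1. \tag{6}$$

**Proof.** Both $B^2$ and $W(\xi)\hat a(2H)$ are homogeneous of degree two in $\xi$. Hence it suffices to obtain $B^2<\frac32W(\xi)\hat a(2H)$. We do this first for a nonsmooth function and then approximate it.

*A transform.* Let $v$ be even, integrable, compactly supported, and smooth on some interval $[0,\epsilon]$. Define

$$m_v(s)=\frac1{\Gamma(-s)\cos(\pi s/2)}\int_0^\infty v(t)\,t^{-1-s}\,dt$$

for $-1<\operatorname{Re}s<0$, and by meromorphic continuation elsewhere. In this strip,

$$\int_0^\infty t^{-1-s}\cos\omega t\,dt=\Gamma(-s)\cos(\pi s/2)\,\omega^s .$$

Suppose that $v(t)=\int_0^\infty a(\omega)\cos\omega t\,d\omega$ with $a$ bounded and integrable. Then $m_v=\hat a$ in the strip, and so also in any wider strip where $\hat a$ converges absolutely. Replacing $v(t)$ by $v(t/\rho)$ multiplies $m_v(s)$ by $\rho^{-s}$.

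We use the functions $v=(1-t^2)_+^\beta$, $\beta>-1$, which are classical in the theory of the fractional Laplacian (see [7]). The beta integral and the duplication and reflection formulas give

$$m_v(s)=\frac{2^s\,\Gamma(\beta+1)\,\Gamma(\frac{1+s}2)}{\sqrt\pi\,\Gamma(\beta+1-\frac s2)}. \tag{7}$$

Put

$$f=(1-t^2)_+^{H+1/2},\qquad g=(1-t^2)_+^{H-1/2},\qquad P=\frac{2^{1+H}\,\Gamma(H+\frac32)}{\sqrt\pi}.$$

When $\operatorname{Re}s=\beta+\frac12$, the two gamma factors in (7) that depend on $s$ are complex conjugates. From this and direct substitution we get

$$|m_f(s)|=(2H+1)|m_g(s-1)|=P\quad(\operatorname{Re}s=1+H),\qquad m_f(2H)=\frac{P^2}{2H+1}. \tag{8}$$

*The nonsmooth function.* Let

$$S=(2H+1)\int_0^1g\,dt=\frac{\sqrt\pi\,\Gamma(H+\frac32)}{\Gamma(H+1)}.$$

If $H\le\frac12$, take $\chi=f$ and $\rho=16$. If $H>\frac12$, take an even $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and let $\rho$ be large. In both cases $\chi(t/\rho)\ge\frac12$ on $[0,1]$. Define an even function $\xi_+$ and an odd function $\xi_-$ by

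$$\xi_+(t)=f(t)+S\chi(t/\rho),\qquad \xi_-(t)=(2H+1)\int_0^tg-S+S\chi(t/\rho)\qquad(t\ge0).$$

Both are continuous and compactly supported, with $\xi_+(0)=1+S$ and $\xi_-'(0)=2H+1$.

For $t\ge1$ we have $\xi_-(t)=S\chi(t/\rho)$. For $0\le t\le1$ we have $S\chi(t/\rho)-S\le\xi_-(t)\le S\chi(t/\rho)$. Hence $|\xi_-|\le\xi_+$. By scaling, and an integration by parts in the second line,

$$\begin{aligned}m_{\xi_+}(s)&=m_f(s)+S\rho^{-s}m_\chi(s),\\ m_{\xi_-'}(s-1)&=(2H+1)m_g(s-1)-S\rho^{-s}\cot(\pi s/2)\,m_\chi(s).\end{aligned} \tag{9}$$

Let $B_0$ be the supremum of the moduli of these two functions on $\operatorname{Re}s=1+H$. We claim that

$$0<Q:=\frac{(1+S)\,B_0^2}{(2H+1)^2\,m_{\xi_+}(2H)}<\frac32. \tag{10}$$

*The case $H>\frac12$.* The functions $\chi(t)$ and $\chi'(|t|)$ are smooth and compactly supported. Their transforms $m_\chi(s)$ and $-\cot(\pi s/2)m_\chi(s)$, which appear in (9), are therefore bounded on $\operatorname{Re}s=1+H$. By (8), as $\rho\to\infty$,

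$$Q\to\frac{1+S}{2H+1}=\frac1{2H+1}+\int_0^1(1-t^2)^{H-1/2}dt<\frac32 .$$

*The case $H\le\frac12$.* Now $|\cot(\pi s/2)|\le1$ on $\operatorname{Re}s=1+H$, so (8) and (9) give

$$0<Q\le\frac{(1+S)(1+16^{-1-H}S)^2}{(2H+1)(1+16^{-2H}S)}. \tag{11}$$

The right-hand side increases with $S$. The derivative of $\log S$ with respect to $H$ is decreasing, because the digamma function is concave. At $H=\frac12$ we have $S=2$, and this derivative equals $2\log2-1>\frac12\log2$. With $u=2H\in[0,1]$, it follows that $S\le2^{(3+u)/4}$. Thus it suffices to prove $\Phi<\Psi$ on $[0,1]$, where

$$\Phi(u)=\big(1+2^{(3+u)/4}\big)\big(1+2^{-(13+7u)/4}\big)^2,\qquad\Psi(u)=\tfrac32(1+u)\big(1+2^{(3-15u)/4}\big).$$

The function $\Phi$ is convex, being a positive combination of exponentials. The function $\Psi$ is convex on $[0,1]$ because $\frac{15}4\log2>2$. We have

$$\Phi(0)<3.28,\qquad\Phi(\tfrac7{15})<3.18,\qquad\Phi(1)=3(\tfrac{33}{32})^2<3.2,$$

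$$\Psi(\tfrac7{15})=3.3,\qquad\Psi'(\tfrac7{15})=\tfrac32\big(\tfrac32-\tfrac{11}4\log2\big)<0,$$

$$\Psi(\tfrac{11}{15})=3.25,\qquad\Psi'(\tfrac{11}{15})=\tfrac32\big(\tfrac54-\tfrac{13}8\log2\big)\in(0,\,0.186).$$

Hence $\Phi<3.28<3.3\le\Psi$ on $[0,\frac7{15}]$. On $[\frac7{15},1]$ we get $\Phi<3.2<3.25-\frac4{15}\cdot0.186\le\Psi$. This proves (10).

*Approximation.* Replace $\xi_\pm(t)$ by $\int\xi_\pm(t/r)\vartheta(r)\,dr$, where $\vartheta$ is a smooth probability density supported close to $1$. This preserves $|\xi_-|\le\xi_+$ and the value $\xi_+(0)$. It multiplies $\xi_-'(0)$ by $\int r^{-1}\vartheta\,dr$, and both functions in (9) by $\int r^{-s}\vartheta\,dr$. The strict inequality

$$\xi_+(0)B_0^2<\tfrac32\,\xi_-'(0)^2\,m_{\xi_+}(2H)$$

therefore survives if the support of $\vartheta$ is small.

The new functions are smooth on $[0,\infty)$ and compactly supported. Write $\xi_+=\int_0^\infty a\cos\omega t\,d\omega$ and $\xi_-=\int_0^\infty b\sin\omega t\,d\omega$, with $a,b$ smooth and bounded. The function $a$ decays rapidly, and so does $b$ if $H>\frac12$. If $H\le\frac12$, integration by parts and $\xi_-(0)=0$ give $b=O(\omega^{-3})$. In both cases

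$$\int_0^\infty(|a|+|b|)(1+\omega)^{1+H}d\omega<\infty .$$

Thus $\hat a(s)=m_{\xi_+}(s)$ and $\hat b(s)=m_{\xi_-'}(s-1)$ at all the points used above.

Finally, multiply $a$ and $b$ by cutoffs in $C_c^\infty(0,\infty)$ that increase to $1$. By dominated convergence, $\xi_\pm$ converge uniformly, and $\xi_-'(0)$, $\hat a(2H)$ and $B$ converge. Adding a small positive constant to $\xi_++\xi_-$ gives the required profile. ■

We now pass to finitely many frequencies. For a trigonometric polynomial

$$\xi(t)=a_0+\sum_{j=1}^N(a_j\cos jt+b_j\sin jt),$$

let $\mathbf a(\xi)=(a_1,\dots,a_N)^T$ and $\mathbf b(\xi)=(b_1,\dots,b_N)^T$. A *system of degree $N$* consists of finitely many strictly positive polynomials $\xi_i$ of this form and a vector $c\in\mathbb R_+^N$ such that

$$\sum_i\mathbf a(\xi_i)\mathbf a(\xi_i)^T\preceq\operatorname{diag}c,\qquad\sum_i\mathbf b(\xi_i)\mathbf b(\xi_i)^T\preceq\operatorname{diag}c. \tag{12}$$

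Its *gain* is the vector $G\in\mathbb R^N$ with components

$$G_j=\tfrac32\sum_iW(\xi_i)\,a_j(\xi_i)-j^2c_j. \tag{13}$$

Each summand in (12) and (13) is homogeneous of degree two in $\xi_i$, so the gains of the systems of degree $N$ form a convex cone. We may also replace the sums by integrals over a continuous family indexed by a compact interval. Indeed, by Carathéodory's theorem these integrals equal finite sums with common nonnegative weights, and the weights can be absorbed in the $\xi_i$.

**Lemma 2.3.** *For each $H\in[0,1]$ there are a compact interval $J\subset(0,\infty)$ and a function $G^H$, continuous on $J$ and zero elsewhere, such that*

$$\int_0^\infty G^H(\omega)\,\omega^{2H}d\omega>0 \tag{14}$$

*and the following holds. For all small $h>0$ and all $N\ge h^{-1}\max J$ there is a system of degree $N$ with $G_j=0$ for $jh\notin J$, and*

$$hG_j=G^H(jh)+o(1)\qquad\text{uniformly in }j\text{ as }h\to0. \tag{15}$$

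**Proof.** Take the profile $\xi$ of Lemma 2.2, with $a,b$ supported in $[\omega_1,\omega_2]\subset(0,\infty)$. For $Z>1$ and $r\in[1,Z]$ let $\xi_r(t)=r^{-1-H}\xi(rt)$. This profile has densities

$$a_r(\omega)=r^{-2-H}a(\omega/r),\qquad b_r(\omega)=r^{-2-H}b(\omega/r),$$

and $W(\xi_r)=r^{1-H}W(\xi)$. Let $J=[\omega_1,Z\omega_2]$, and let $c(\omega)=\omega^{-3-2H}$ on $J$ and $c=0$ elsewhere. Put

$$G^H(\omega)=\frac32\int_1^ZW(\xi_r)\,a_r(\omega)\frac{dr}r-\omega^2c(\omega).$$

Then

$$\int_0^\infty G^H(\omega)\,\omega^{2H}d\omega=\big(\tfrac32W(\xi)\hat a(2H)-1\big)\log Z-\log\frac{\omega_2}{\omega_1}.$$

By (6) we can fix $Z$ so large that (14) holds.

Consider the family

$$\xi_r^h(t)=r^{-1-H}a_0+h\sum_{j\ge1}\big(a_r(jh)\cos jt+b_r(jh)\sin jt\big),\qquad r\in[1,Z],$$

with the measure $dr/r$, and let $c_j=h\,c(jh)$. The function $\xi_r-r^{-1-H}a_0$ is a Schwartz function. Poisson summation therefore gives $\xi_r^h(t)=\xi_r(t/h)+o(1)$, uniformly for $|t|\le\pi$ and $r\in[1,Z]$. Thus $\xi_r^h>0$ for small $h$. Convergence of Riemann sums gives $h^2W(\xi^h_r)\to W(\xi_r)$ uniformly in $r$, and (15) follows.

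It remains to check (12). Only the indices with $jh\in J$ matter. On $L^2([1,Z],dr/r)$ define an operator $U$ by

$$(Uv)_j=c_j^{-1/2}\int_1^Zh\,a_r(jh)\,v(r)\frac{dr}r\qquad(jh\in J).$$

The first inequality in (12) says that $UU^*\preceq I$, or equivalently $\|U^*U\|\le1$. The integral operator $U^*U$ has kernel

$$\sum_{jh\in J}\frac{h\,a_r(jh)\,a_{r'}(jh)}{c(jh)},$$

which converges uniformly in $r,r'$ to

$$\int_0^\infty p(\omega/r)\,p(\omega/r')\frac{d\omega}\omega,\qquad\text{where }p(\omega)=\omega^{2+H}a(\omega).$$

The quadratic form of the limit operator is the squared $L^2(d\omega/\omega)$ norm of the multiplicative convolution of $p$ and $v$. By Plancherel's theorem in the variable $\log\omega$, the norm of this operator is at most

$$\sup_{\tau\in\mathbb R}|\hat a(1+H+i\tau)|^2\le B^2<1.$$

Hence $\|U^*U\|<1$ for small $h$. The same argument applies to $b$. ■

**Lemma 2.4.** *For some $N$ there is a system of degree $N$ with $G_j>0$ for all $j=1,\dots,N$.*

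**Proof.** Suppose not. For each $N$ we separate the cone of gains from the open positive orthant. This gives a nonzero vector $L=L^{(N)}\in\mathbb R^N_+$ with

$$\sum_jL_jG_j\le0\qquad\text{for every system of degree }N. \tag{16}$$

We first compare the components of $L$. For $j\ne k$ let $\epsilon=\frac14\min\{1,j^2/k^2\}$. Take the single polynomial $\frac32+\epsilon\cos kt+\sin jt$, with $c_j=1$, $c_k=\epsilon^2$ and the other components of $c$ zero. Here $W\ge j^2/2$, so the only nonzero gains are

$$G_j=-j^2,\qquad G_k\ge\tfrac34j^2\epsilon-k^2\epsilon^2\ge\tfrac12j^2\epsilon .$$

By (16),

$$L_k\le8\max\{1,k^2/j^2\}\,L_j. \tag{17}$$

In particular, all the $L_j$ are positive.

Define $\ell_N(\omega)=L_{\lceil\omega\sqrt N\rceil}$ for $0<\omega\le\sqrt N$, and normalize $L$ so that $\int_1^2\ell_N=1$. By (17), the functions $\ell_N$ are locally uniformly bounded. A subsequence converges weakly in $L^2$ on every compact subinterval of $(0,\infty)$. Its limit $\ell\ge0$ satisfies

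$$\int_1^2\ell=1,\qquad\ell(\omega)\le8\max\{1,\omega^2/\omega'^2\}\,\ell(\omega')\quad\text{for almost all }(\omega,\omega'). \tag{18}$$

Fix $r>0$ and apply (16) to the systems of Lemma 2.3 with $h=r/\sqrt N$. Passing to the limit with (15), we obtain

$$\int_0^\infty\ell(\omega)\,G^H(r\omega)\,d\omega\le0,\qquad\forall r>0,\ \forall H\in[0,1]. \tag{19}$$

Let $\mathcal L$ be the set of all measurable $\ell\ge0$ that satisfy (18) and (19). It is nonempty and convex. Integrating the inequality in (18) over $[1,2]$ in either variable gives

$$\tfrac18\min\{1,\omega^2/4\}\le\ell(\omega)\le8\max\{1,\omega^2\}\qquad\text{a.e.} \tag{20}$$

Thus $\mathcal L$ is closed and bounded in $L^2(e^{-\omega}d\omega)$, and so it is weakly compact. By (20), its weak topology is determined by bounded test functions with compact support.

The map $\ell\mapsto\ell(2\,\cdot)/\int_1^2\ell(2\omega)\,d\omega$ sends $\mathcal L$ into itself and is weakly continuous. By Lemma 2.1 there are $\ell\in\mathcal L$ and a real number $H$ with $\ell(2\omega)=4^H\ell(\omega)$ almost everywhere. The bounds (20) for large $\omega$ force $0\le H\le1$.

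Since $\omega^{-2H}\ell(\omega)$ is invariant under $\omega\mapsto2\omega$, there is a constant $C_0>0$ with

$$\int_1^2r^{-2H}\ell(r\omega)\frac{dr}r=C_0\,\omega^{2H}.$$

Multiply this by $G^H(\omega)$ and integrate. By (19) we get $\int_0^\infty G^H(\omega)\omega^{2H}d\omega\le0$, which contradicts (14). ■

**Lemma 2.5.** *There are integers $n,N$ and mutually orthogonal nonzero vectors $a^0,a^1,b^1,\dots,a^N,b^N$ in $\mathbb R^n$, with $\|a^j\|=\|b^j\|$ for $j\ge1$, such that the curve*

$$X(t)=a^0+\sum_{j=1}^N(a^j\cos jt+b^j\sin jt)$$

*lies in $\mathbb R^n_{++}$ and has the following property. For every $\kappa\ge\frac32$, the vector*

$$w=\frac12\Big(X''(0)+\kappa\frac{X'(0)^2}{X(0)}\Big) \tag{21}$$

*satisfies $w^Ta^j>0$ for $j=0,1,\dots,N$.*

**Proof.** Take the system of Lemma 2.4. Increase every $c_j$ slightly, so that both inequalities in (12) become strict and the gains stay positive. Then replace each $\xi_i(t)$ by the two polynomials $\xi_i(\pm t)/\sqrt2$. This leaves the sums in (12) and (13) unchanged, and it makes $\sum_i\mathbf a(\xi_i)\mathbf b(\xi_i)^T=0$.

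Let $u_i\in\mathbb R^{2N}$ be the vector $(\mathbf a(\xi_i),\mathbf b(\xi_i))$. The symmetric matrix $\operatorname{diag}(c,c)-\sum_iu_iu_i^T$ is positive definite. We can therefore choose a basis $v_1,\dots,v_{2N}$ of $\mathbb R^{2N}$, and then numbers $s_l$, such that

$$\sum_iu_iu_i^T+2\sum_lv_lv_l^T=\operatorname{diag}(c,c),\qquad\sum_ia_0(\xi_i)\,u_i+2\sum_ls_lv_l=0. \tag{22}$$

For each $l$ add two more polynomials, with coefficient vectors $\pm v_l$ and constant terms $R\pm s_l$. For large $R$ they are positive, and their values of $W$ are $O(1/R)$. So the gains stay positive for large $R$.

Let the components of $X$ be all the polynomials now in the list. By (22), the coefficient vectors of $X$ are mutually orthogonal and $\|a^j\|^2=\|b^j\|^2=c_j>0$. For $j\ge1$,

$$2w^Ta^j=\kappa\sum_{i=1}^nW(X_i)\,a_j(X_i)-j^2c_j.$$

This is positive for $\kappa=\frac32$, and hence for all larger $\kappa$. For $j=0$, note that $X''(0)^Ta^0=0$, that $X'(0)\ne0$, and that $a^0\in\mathbb R^n_{++}$ because it is the mean of $X$. Thus $w^Ta^0>0$. ■

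## 3 The logarithmic-quadratic proximal method

By a *kernel* we mean a function $\varphi\in C^4(0,\infty)$ with

$$\varphi''>0,\qquad\varphi(1)=\varphi'(1)=0,\qquad\lim_{t\downarrow0}\varphi'(t)=-\infty .$$

We define $d$ by the first formula in (2) and put

$$\kappa=-\varphi'''(1)/\varphi''(1).$$

The LQP kernel has $\kappa=2\mu/(\mu+\nu)$, so for it $\kappa\ge\frac32$ is equivalent to $\mu\ge3\nu$.

From now on $C=\mathbb R^n_+$, described by $A=-I$ and $b=0$. The operator is $T(x)=M(x-x^*)$, with $M$ positive definite and $x^*\ge0$. It is strongly monotone, and $x^*$ is the unique solution of (1).

**The exact LQP method with kernel $\varphi$**

- **Step 0** Choose positive parameters $\{\lambda_k\}$ and a point $x^0\in\mathbb R^n_{++}$.
- **Step 1** For $k=1,2,\dots$, find $x^k\in\mathbb R^n_{++}$ such that

$$\lambda_kM(x^k-x^*)+x^{k-1}\varphi'(x^k/x^{k-1})=0. \tag{23}$$

As a function of $x^k$, the second term in (23) is the subdifferential of the closure of $d(\cdot,x^{k-1})$. The left-hand side is therefore maximal monotone and strongly monotone, so (23) has exactly one solution (see Chapter 12 of [14]).

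**Lemma 3.1.** *Let $\varphi''(1)=1$ and fix $x^*$. Let $y$ range over a compact subset of $\mathbb R^n_{++}$, and $M$ over a bounded set of positive definite matrices. For small $h>0$, the solution $x$ of $hM(x-x^*)+y\varphi'(x/y)=0$ depends continuously on $(y,M)$, and uniformly*

$$x-x^*=e^{-hM}(y-x^*)+h^2F_M(y)+O(h^3), \tag{24}$$

*where*

$$F_M(y)=\frac12\Big(M^2(y-x^*)+\kappa\frac{(M(y-x^*))^2}y\Big).$$

**Proof.** At $h=0$ the solution is $x=y$, and the Jacobian with respect to $x$ is the identity. The implicit function theorem and compactness give the continuity, as well as $r:=x-y=O(h)$. By Taylor's formula the equation reads

$$r=-hM(y-x^*)-hMr+\frac\kappa2\,\frac{r^2}y+O(h^3).$$

Substitute $r=-hM(y-x^*)+O(h^2)$ on the right and compare with the series of $e^{-hM}$. This gives (24). ■

For an integer $K\ge2$ and a number $\theta\in[0,1)$, we use the $K$-periodic parameters

$$\lambda_k=1+K^{2/3}\,\theta^{\operatorname{dist}(k,\,K\mathbb Z)}, \tag{25}$$

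where $0^0=1$. If $\theta=0$, they take only two values. If $\theta>0$, they satisfy $\theta\le\lambda_{k+1}/\lambda_k\le1/\theta$.

The main result of the paper is the following.

**Theorem 3.1.** *There is an integer $n$ with the following property. Let $\varphi$ be a kernel with $\kappa\ge\frac32$, for instance the LQP kernel with $0\le3\nu\le\mu$ and $\mu>0$. Let $\theta\in[0,1)$. Then for all sufficiently large $K$, the method (23) in $\mathbb R^n$ with the parameters (25) fails in each of the following ways.*

*(i) For $x^*=0$ there are a positive definite $M$, a point $x^0\in\mathbb R^n_{++}$ and a number $q>1$ such that*

$$x^{k+K}=q\,x^k,\qquad\forall k\ge0 .$$

*(ii) There are a positive definite $M$ and points $x^*,x^0\in\mathbb R^n_{++}$ such that $\{x^k\}$ is $K$-periodic and not constant.*

**Proof.** Take $n$, $X$ and $w$ from Lemma 2.5. A positive factor can be absorbed in $M$, so we may assume $\varphi''(1)=1$. For the same reason we may multiply all the $\lambda_k$ by a common constant.

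*The parameters.* Let $k_0=-\lceil K/2\rceil$. We work with the period $k_0<k\le k_0+K$, and sums over $k$ refer to this range. Put

$$h_k=\frac{2\pi\lambda_k}{\sum_j\lambda_j},\qquad t_k=-\pi+\sum_{k_0<j\le k}h_j,\qquad\sigma=\sum_kh_k^2,$$

where $\sum_j\lambda_j$ is also taken over one period. As $K\to\infty$, this sum is $K+O(K^{2/3})$. Hence $\max h_k\to0$, $\sigma\to0$ and $t_k=2\pi k/K+O(K^{-1/3})$. Moreover $\sum_k\lambda_k^2\ge K^{4/3}$, while the indices with $|k|>\sqrt K$ contribute only $O(K)$. Consequently

$$\sigma^{-1}\sum_kh_k^2\,|t_k|\to0. \tag{26}$$

*The operators.* Let $V$ be the span of the vectors $a^j$ and $b^j$. Define $M_0$ by

$$M_0a^0=0,\qquad M_0a^j=-jb^j,\quad M_0b^j=ja^j\quad(j\ge1),\qquad M_0=I\ \text{ on }V^\perp .$$

On $V$ this map is skew-symmetric and $e^{2\pi M_0}=I$. Also $X'=-M_0X$.

In case (i) let $x^*=0$, and in case (ii) let $x^*=a^0/2$. Put $\bar a^0=a^0-x^*$ and $\bar a^j=a^j$ for $j\ge1$, and let $\zeta=X(0)-x^*=\sum_{j\ge0}\bar a^j$. Then

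$$X(t)-x^*=e^{-tM_0}\zeta,\qquad F_{M_0}(X(0))=w. \tag{27}$$

Write each $z\in\mathbb R^n$ as

$$z=\sum_{j=0}^N\alpha_j\bar a^j+\sum_{j=1}^N\beta_jb^j+z^\perp,\qquad z^\perp\in V^\perp .$$

Define a linear map $E_z$ that vanishes on $V^\perp$ by

$$E_za^0=\alpha_0a^0,\qquad E_za^j=\alpha_ja^j+\beta_jb^j,\qquad E_zb^j=\alpha_jb^j-\beta_ja^j\quad(j\ge1).$$

It commutes with $M_0$, and $E_z\zeta=z-z^\perp$. If all the $\alpha_j$ are positive, then $M_0+\sigma E_z$ is positive definite.

In case (ii) let $\gamma=0$. In case (i), Lemma 2.5 allows us to fix $\gamma$ with

$$0<\gamma<\min_{0\le j\le N}\,w^T\bar a^j/\|\bar a^j\|^2 .$$

Define an invertible linear map $Y$ and a point $z^*$ by

$$Yz=2\pi(z-z^\perp)+(e^\pi-e^{-\pi})z^\perp,\qquad z^*=Y^{-1}(w-\gamma\zeta).$$

The coefficients of $z^*$ satisfy $2\pi\alpha_j=w^T\bar a^j/\|\bar a^j\|^2-\gamma>0$. Fix a closed ball $\mathcal B$ centered at $z^*$ on which all the $\alpha_j$ are positive. It does not depend on $K$.

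*One period.* For $z\in\mathcal B$, run the method with the parameters $h_k$ and with

$$M=M_0+\sigma E_z,\qquad x^{k_0}=X(-\pi)+\sigma z^\perp .$$

All the following estimates are uniform in $z\in\mathcal B$. Fix a compact neighborhood of the curve $X$ in $\mathbb R^n_{++}$. As long as $x^{k_0},\dots,x^{k-1}$ lie in it, (24) gives

$$x^k-x^*=e^{-(t_k+\pi)M}(x^{k_0}-x^*)+\sum_{k_0<j\le k}h_j^2\,e^{-(t_k-t_j)M}\big(F_M(x^{j-1})+O(h_j)\big). \tag{28}$$

In particular $x^k=X(t_k)+O(\sigma)$. By induction, for large $K$ the iterates stay in the neighborhood throughout the period, and they depend continuously on $z$.

Take $k=k_0+K$ in (28), so that $t_k=\pi$. By (26) and (27), the sum equals $\sigma e^{-\pi M_0}w+o(\sigma)$. Since $E_z$ commutes with $M_0$, we obtain

$$e^{\pi M_0}(x^{k_0+K}-x^*)=\zeta+\sigma\big(w-2\pi(z-z^\perp)+e^{-\pi}z^\perp\big)+o(\sigma).$$

We also have $e^{\pi M_0}(x^{k_0}-x^*)=\zeta+\sigma e^\pi z^\perp$. Therefore the continuous map

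$$\Theta_K(z)=\sigma^{-1}e^{\pi M_0}\big[(x^{k_0+K}-x^*)-(1+\gamma\sigma)(x^{k_0}-x^*)\big]$$

converges uniformly on $\mathcal B$ to $w-\gamma\zeta-Yz=Y(z^*-z)$.

It follows that $z\mapsto z+Y^{-1}\Theta_K(z)$ maps $\mathcal B$ into itself for large $K$. By Lemma 2.1 it has a fixed point, and for this $z$,

$$x^{k_0+K}-x^*=(1+\gamma\sigma)(x^{k_0}-x^*). \tag{29}$$

*Conclusion.* Continue the iteration with the periodic parameters, and take its term of index $0$ as the starting point.

In case (i), equation (23) is positively homogeneous in $(x^{k-1},x^k)$. So (29) and the uniqueness of each step give $x^{k+K}=qx^k$ for all $k\ge k_0$, with $q=1+\gamma\sigma>1$.

In case (ii), (29) gives $x^{k+K}=x^k$ for all $k\ge k_0$. The sequence is not constant, because $x^k=X(t_k)+O(\sigma)$ over one period and $X$ is not constant. ■

The theorem also applies to multiplier methods [1, 15]. For the complementarity problem $u\ge0$, $M^{-1}u\ge0$, $u^TM^{-1}u=0$, the multiplier method with kernel $\varphi$ computes a point $u^k$ and a multiplier $y^k$ from

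$$M^{-1}u^k=y^k,\qquad y^k=y^{k-1}(\varphi')^{-1}(-\lambda_ku^k/y^{k-1}). \tag{30}$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, there are a positive definite $M$ and a multiplier $y^0>0$ for which both $\|u^k\|$ and $\|y^k\|$ in (30) grow geometrically.*

**Proof.** With $x^k=y^k$ and $u^k=Mx^k$, (30) is (23) for $x^*=0$. ■

Besides the LQP kernels with $\mu\ge3\nu>0$, this covers the kernels $t-\log t-1$ and $(\sqrt t-1)^2$, for which $\kappa=2$ and $\kappa=\frac32$. They correspond to Polyak's modified logarithmic and inverse barriers [12], with penalties inversely proportional to the multipliers as in [4, 17].

We end this section by showing that the failure is caused by the variation of the parameters. The proof uses the conjugate of the proximal term as a Lyapunov function. Laude and Patrinos [11] use a related argument in the dual space for translation-invariant kernels. The lower bound on $\varphi'$ below is a standard one from [3]. Both hypotheses hold for all the kernels named above.

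**Proposition 3.1.** *Let $\varphi$ be a kernel such that $\varphi'$ is concave and $\varphi'(t)\ge\varphi''(1)(1-1/t)$ for all $t>0$. Let $M$ be positive definite, $x^*\ge0$ and $\lambda_k\equiv\lambda>0$. Then every sequence generated by (23) converges to $x^*$.*

**Proof.** For scalars $r$ and $y>0$, let $\delta(r,y)=y^2\varphi(1+r/y)$ if $r>-y$, and $\delta(r,y)=+\infty$ otherwise. Let

$$\delta^*(p,y)=\sup_r\{pr-\delta(r,y)\}\ge0 .$$

Only those $r$ with $pr\ge0$ matter in this supremum.

By the concavity of $\varphi'$, the derivative $\partial_r\delta=y\varphi'(1+r/y)$ is nondecreasing in $y$. So $\delta(r,y)$ is nondecreasing in $y$ for $r>0$, and nonincreasing for $r<0$. Hence $\delta^*(p,x)\le\delta^*(p,y)$ whenever $x-y$ has the sign of $p$.

Put $r^k=x^k-x^{k-1}$ and $p^k=x^{k-1}\varphi'(x^k/x^{k-1})=-\lambda M(x^k-x^*)$. The components $r_i^k$ and $p_i^k$ have the same sign, and

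$$V_k:=\sum_i\delta^*(p_i^k,x_i^{k-1})=(p^k)^Tr^k-d(x^k,x^{k-1}).$$

Therefore

$$V_k\ge\sum_i\delta^*(p^k_i,x^k_i)\ge(p^k)^Tr^{k+1}-d(x^{k+1},x^k)=V_{k+1}+\lambda(r^{k+1})^TMr^{k+1}.$$

It follows that $r^k\to0$.

The two hypotheses give $p^k\le\varphi''(1)r^k$ and $x^kp^k\ge\varphi''(1)x^{k-1}r^k$ componentwise. Thus

$$\begin{aligned}\lambda(x^k-x^*)^TM(x^k-x^*)&=(p^k)^T(x^*-x^k)\\&\le\varphi''(1)\,(r^k)^T(x^*-x^{k-1})\\&\le\varphi''(1)\,\|r^k\|\big(\|x^k-x^*\|+\|r^k\|\big).\end{aligned}$$

Since $M$ is positive definite, $\|x^k-x^*\|=O(\|r^k\|)\to0$. ■

## 4 Concluding remarks

The LQP convergence theorems of [2, 5] allow the proximal parameters to vary freely in a compact interval of positive numbers. We have shown that this freedom requires a lower bound on $\nu/\mu$, even when the subproblems are solved exactly and the operator is linear and strongly monotone. For $\mu\ge3\nu$ there are a problem and two parameter values such that each value alone gives convergence from every starting point, while a periodic switch between them sends an orbit to infinity. Bounding the ratio of consecutive parameters by a fixed number close to one does not prevent divergence.

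Several questions remain open. The constant $3$ is not optimal, since Lemma 2.5 involves finitely many strict inequalities and so holds for slightly smaller $\kappa$. By (5) it cannot be lowered to $1$, and we do not know the exact threshold. Lemma 2.4 is proved by contradiction, so we have no numerical value for the dimension $n$. Finally, our examples use a large ratio $\lambda_U/\lambda_L$ and particular starting points, and we make no claim about typical starting points.
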